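# A Short Proof of Finite Convergence of the Relaxation Method for Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the finite convergence theorem of Tseng and Bertsekas for their relaxation method. The theorem concerns feasible linear programs with real data and finite bounds, solved under ε-complementary slackness with ε > 0. It requires a rule on pivoting priorities and on the initial tableau, and our rule includes the one used in the original proof. The main difficulty is to exclude an endless run of primal steps. We do this by subtracting two iterates that have the same lever index and the same variables at each bound. The argument also bounds the length of such a run in terms of the dimensions alone. An example shows that the condition on the initial tableau cannot simply be dropped.

**Key words.** Relaxation method, Tucker tableau, Bland's rule, ε-complementary slackness, finite termination.

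## 1. Introduction

Let $E$ be a real $n\times m$ matrix and let $a,l,c\in\mathbb R^m$. We study the linear program

$$\text{Minimize } a^Tx\quad\text{subject to}\quad Ex=0,\quad l\le x\le c, \tag{LP}$$

which is assumed feasible throughout. Its dual asks for a *price vector* $p\in\mathbb R^n$ minimizing

$$q(p)=\max_{l\le \xi\le c}\,(t-a)^T\xi,\qquad\text{where } t=E^Tp. \tag{1}$$

The function $q$ is convex and piecewise linear. It is bounded below, since $q(p)\ge -a^T\xi$ for any feasible $\xi$.

Fix $\varepsilon>0$, and let $X(p)$ be the box with sides

$$X_j(p)=\begin{cases}\{l_j\}&\text{if } t_j<a_j-\varepsilon,\\ [l_j,c_j]&\text{if } |t_j-a_j|\le\varepsilon,\\ \{c_j\}&\text{if } t_j>a_j+\varepsilon.\end{cases} \tag{2}$$

The condition $x\in X(p)$ is called *ε-complementary slackness*, and $d=Ex$ is the *deficit* of $x$.

The relaxation method of Tseng and Bertsekas [1] keeps $x\in X(p)$. Each iteration pivots until it can either lower $q$ (a *dual descent step*) or move $d$ toward zero (a *primal rectification step*). The method grew out of network algorithms [2], [3] and was later extended to separable convex costs [4]. The main theorem of [1], its Proposition 5, says that under a suitable pivoting rule the method reaches $d=0$ after finitely many steps. Rockafellar [5, Chap. 10] had proved a related result for rectification steps. As [1] points out, that result requires working on one deficit until it vanishes, whereas in [1], and here, the deficit may be chosen anew at every iteration.

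The hard part of the theorem is that rectification steps cannot continue forever. The simplest earlier proof known to us is [1, Appendix C]. It takes an infinite run, waits for the signs of the deficits to settle, and divides the steps into two kinds. For the first kind it locates an intermediate tableau with a special sign pattern, builds from it a weighted sum of deficits, and shows that such sums decrease while taking only finitely many values. The second kind is excluded by counting the variables strictly between their bounds.

We keep this last count and replace the rest by a subtraction. Suppose the method later returns to the same deficit with the same variables at each bound. Then the difference of the two iterates is a rectification direction that moves no variable off a bound. When such a direction exists the pivoting rule finds one, and the count drops. No weighted sums or enumeration of tableaus are needed for this part, and an explicit bound results.

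The other ingredients are borrowed. Our proof that pivoting does not cycle is Bland's argument [6], which we include although [1] only cites the fact. The treatment of dual steps uses the trial stepsize and the finiteness argument of [1, Proposition 4], with one evaluation of $q$ in place of the formulas for directional derivatives. Arguing from the recurrence of a face is familiar from active set methods such as Wolfe's [7], and sums of successive steps serve as comparison directions in the analysis of steepest descent augmentation [8].

Section 2 sets up tableaus and paintings. Section 3 states the algorithm and shows that each iteration is finite. Section 4 proves the theorem. Appendix A, on which the proof does not depend, explains why the initial tableau must be restricted.

## 2. Tucker Tableaus and Paintings

Let $x\in X(p)$ and $d=Ex\ne0$. Possible changes of $(d,x)$ lie in the subspace

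$$S=\{y=(w,z)\in\mathbb R^{n+m}\mid w=Ez\}.$$

Index $i\le n$ refers to $d_i$, and index $n+j$ refers to $x_j$. To each index $k$ we attach the cone $K_k$ of directions in which its coordinate is allowed to move. A deficit may move toward zero, and $x_j$ may move within $X_j(p)$. This is the *painting* of [1]:

| Colour | $K_k$ | $k=i$ | $k=n+j$ |
|---|---|---|---|
| green | $\mathbb R$ | never | $l_j<x_j<c_j$ |
| black | $[0,\infty)$ | $d_i<0$ | $x_j=l_j$ and $X_j(p)$ is not a point |
| white | $(-\infty,0]$ | $d_i>0$ | $x_j=c_j$ and $X_j(p)$ is not a point |
| red | $\{0\}$ | $d_i=0$ | $X_j(p)$ is a point |

Write $K=\prod_kK_k$. We call the black and white indexes of the form $n+j$ *tight*. An index that is neither red nor tight is *free*. Thus the free indexes correspond to the nonzero deficits and to the variables strictly between their bounds.

A *basis* is a set $B$ of $n$ indexes whose columns in $[-I\ \ E]$ are linearly independent. Its *Tucker tableau* $(\alpha_{kh})$ describes $S$ by the equations

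$$y_k=\sum_{h\notin B}\alpha_{kh}\,y_h,\qquad k\in B.$$

The basis $\{1,\dots,n\}$ has tableau $E$.

Let $s\le n$ be a basic index with $d_s\neq0$, called the *lever*, and put $\sigma=-\operatorname{sign}d_s$. Define $r_k=\sigma\alpha_{sk}$ for $k\notin B$ and $r_k=0$ for $k\in B$. Row $s$ of the tableau then reads

$$r^Ty=\sigma y_s\qquad\text{for all } y\in S. \tag{3}$$

An index $k$ is *improving* if $r_k\eta>0$ for some $\eta\in K_k$. Such an index is nonbasic and not red. Since a positive sum has a positive term,

$$y\in K,\ \ r^Ty>0\quad\Longrightarrow\quad y_k\neq0\text{ for some improving }k. \tag{4}$$

The same row supplies a dual direction. With $e_s$ the $s$th unit vector of $\mathbb R^n$, put

$$u=\sigma e_s-(r_1,\dots,r_n),\qquad v=(r_{n+1},\dots,r_{n+m}),\qquad \gamma=\max_{\xi\in X(p)}v^T\xi. \tag{5}$$

By (3), $u^TEz=v^Tz$ for all $z$, so $v=E^Tu$. The number $\gamma$ is the quantity written $C^\varepsilon(v,t)$ in [1].

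## 3. The Relaxation Algorithm

The algorithm starts from any $p$ and any $x\in X(p)$, and repeats the following iteration.

**Relaxation Iteration**

**Step 1.** Stop if $d=Ex=0$. Otherwise choose any lever $s$ with $d_s\ne0$. Choose an initial basis containing $s$, and distinct priorities for the indexes, subject to the following rule.

> **(R)** Every tight index is initially nonbasic, and has lower priority than every free index other than $s$.

**Step 2 (Pivoting).**

- **2a.** Compute (5) from the current tableau. If $\gamma<0$, go to Step 4.
- **2b.** Select the improving index $h$ of highest priority. Let the *trial vector* $y\in S$ have $y_h=\operatorname{sign}r_h$ and all other nonbasic coordinates zero. Then $y_h\in K_h$ and $\sigma y_s=|r_h|>0$.
- **2c.** Say that a basic index $k\ne s$ *blocks* if $\alpha_{kh}K_h\not\subseteq K_k$. If no index blocks, then $y\in K$; go to Step 3. Otherwise let $h$ replace in the basis the blocking index of highest priority, and return to 2a.

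**Step 3 (Primal Rectification).** Write $y=(w,z)$. Take the largest $\mu$ such that $x+\mu z\in X(p)$ and every $d_i+\mu w_i$ lies in the closed interval between $d_i$ and $0$. Replace $x$ by $x+\mu z$ and end the iteration.

**Step 4 (Dual Descent).** Replace $p$ by a minimizer of $q$ on the ray $\{p+\lambda u\mid\lambda\ge0\}$. Replace $x$ by any point of the new box $X(p)$ and end the iteration.

This is the iteration of [1] in different notation. The improving indexes are those at which row $s$ fails the compatibility test of [1]. The blocking indexes are those, other than $s$, at which column $h$ fails it. In [1] the lever has the lowest priority, so it leaves the basis only when $h$ is green and nothing blocks. That extra pivot ends the search with a positive multiple of our $y$, and so gives the same Step 3.

The convergence proof in [1, Appendix C] starts each iteration from the tableau $E$. It ranks the green indexes first and the remaining free indexes other than $s$ second. These choices satisfy (R). The description in [1, Section 3] permits any initial basis containing $s$, but with that freedom the algorithm need not terminate (see Appendix A).

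**Validity and Finiteness of an Iteration**

**Proposition 1.** Every iteration can be carried out, ends after finitely many pivots, and preserves $x\in X(p)$. A rectification step strictly decreases $|d_s|$.

*Proof.* When Step 2b is reached, some $\xi\in X(p)$ has $v^T\xi\ge0$. The vector $(0,\xi)-(d,x)$ lies in $K$, and by (3) its inner product with $r$ is $v^T\xi+|d_s|>0$. By (4), an improving index exists.

In Step 3, $\mu$ is positive because $y\in K$, and finite because $w_s\ne0$. Hence $|d_s|$ decreases. In Step 4 the minimum is attained because $q$ is piecewise linear and bounded below. Both steps leave $x\in X(p)$.

Suppose that Step 2 never ends. Let $J$ be the set of indexes that enter and leave the basis infinitely often, and discard an initial segment of the pivots so that only members of $J$ are exchanged. Green indexes never leave and red ones never enter, so all members of $J$ are black or white. Also $s\notin J$. In the remaining pivots $K_h$ is thus the ray spanned by $y_h$, and a basic $k\ne s$ blocks exactly when $y_k\notin K_k$.

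Let $f$ have the lowest priority in $J$. Take $r$ from a pivot at which $f$ enters, and the trial vector $y$ from one at which $f$ leaves.

- Since $f$ is improving for $r$ and $y_f\notin K_f$, we have $r_fy_f<0$.
- If $k\in J\setminus\{f\}$, the priorities imply that $k$ is not improving for $r$ and that $y_k\in K_k$. So $r_ky_k\le0$.
- If $k\notin J$, then either $k$ is basic at both pivots and $r_k=0$, or it is nonbasic at both and $y_k=0$.

Thus $r^Ty<0$, whereas (3) gives $r^Ty=\sigma y_s>0$. Q.E.D.

## 4. Finite Convergence

We bound the primal steps first and the dual steps second.

**Proposition 2.** Under rule (R), at most $(n+m)\,n\,3^m$ consecutive iterations end in a rectification step.

*Proof.* Consider a finite run of such iterations. During the run $p$ is fixed, and each deficit moves monotonically toward zero. Let the *type* of an iteration record its lever and, for each $j$, whether $x_j$ starts at $l_j$, at $c_j$, or strictly between them. There are at most $n3^m$ types. We claim:

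> *An iteration that is not the last of its type in the run decreases the number of free indexes.*

Let the iteration start from $(d,x)$, with lever $s$ and cone $K$. Let a later iteration of the same type start from $(d',x')$, and put

$$\bar y=(d',x')-(d,x)\in S.$$

Each $d_i'$ lies between $d_i$ and $0$, and $x'_j=x_j$ unless $n+j$ is green. So $\bar y$ belongs to $K$ and is nonzero only at free indexes. Moreover $\sigma\bar y_s>0$, by Proposition 1.

By (3) and (4), every tableau of the earlier iteration therefore has a free improving index. This index is nonbasic, so it is not $s$. By (R), no tight index is ever selected in Step 2b, and none is ever basic. The final trial vector $y$ thus vanishes at the tight indexes. It also vanishes at the red ones, since $y\in K$. So Step 3 changes only free coordinates. As $\mu$ is maximal, one of them stops being free: a deficit reaches zero or a variable reaches a bound. This proves the claim.

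Now cut the run after each iteration that is the last of its type. This gives at most $n3^m$ pieces. Within a piece, the number of free indexes at the start of an iteration strictly decreases, and it lies between $1$ and $n+m$. So each piece has at most $n+m$ iterations. Q.E.D.

**Proposition 3.** If (LP) is feasible and $\varepsilon>0$, only finitely many iterations end in a dual descent step.

*Proof.* At such a step $\gamma<0$, so $v\ne0$. Put $\lambda=\varepsilon/\|v\|_\infty$, and let $\xi$ attain the maximum in (1) at $p+\lambda u$. Passing from $t$ to $t+\lambda v$ does not change the sign of $t_j-a_j$ when $|t_j-a_j|>\varepsilon$. Hence $\xi\in X(p)$, and

$$q(p+\lambda u)=(t-a)^T\xi+\lambda v^T\xi\le q(p)+\lambda\gamma.$$

So the step lowers $q$ by at least $\varepsilon|\gamma|/\|v\|_\infty$. This positive number is determined by $v$ and the box $X(p)$, each of which ranges over a finite set. All dual descent steps therefore lower $q$ by at least one fixed positive amount. Since $q$ is bounded below and is unchanged by rectification steps, there are only finitely many of them. Q.E.D.

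The main theorem follows.

**Proposition 4** (Tseng and Bertsekas [1, Proposition 5]). Let (LP) be feasible, with real data and finite bounds, and let $\varepsilon>0$. Start from any $p$ and any $x\in X(p)$. Under rule (R), and for any choice of levers, the relaxation algorithm stops after finitely many iterations and pivots. The final pair $(x,p)$ satisfies ε-complementary slackness and $Ex=0$.

*Proof.* By Propositions 2 and 3 there are finitely many iterations. By Proposition 1 each is finite and preserves $x\in X(p)$. The algorithm can stop only in Step 1, with $Ex=0$. Q.E.D.

For completeness we add the accompanying error bound.

**Proposition 5** ([1, Proposition 6]). If $x\in X(p)$ and $Ex=0$, then

$$0\le a^Tx+q(p)\le\varepsilon\sum_{j=1}^m(c_j-l_j).$$

*Proof.* Since $t^Tx=p^TEx=0$, equation (1) gives

$$a^Tx+q(p)=\sum_{j=1}^m\ \max_{l_j\le\xi_j\le c_j}(t_j-a_j)(\xi_j-x_j).$$

By (2), the $j$th term is zero if $|t_j-a_j|>\varepsilon$. Otherwise it lies between $0$ and $\varepsilon(c_j-l_j)$. Q.E.D.

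Since $-q(p)$ is a lower bound on the optimal cost, the final $x$ is feasible and its cost is within $\varepsilon\sum_j(c_j-l_j)$ of the optimum.

## Appendix A

We show that if Step 1 may choose any basis containing $s$, then the algorithm can run forever, whatever the priorities.

We use the following known fact ([9], [10]; see also [11, Lemma 6]). There is a connected directed network with finite real capacities, a source $s$ and a sink $\tau$, on which the Ford–Fulkerson procedure has an infinite run. Each step of that run sends the largest possible amount of flow along a simple augmenting path from $s$ to $\tau$.

Let $M$ be the maximum flow value. Give the arcs lower bound $0$, and add an arc from $\tau$ to $s$ with both bounds equal to $M$. Let $E$ be the incidence matrix, with $+1$ at the tail and $-1$ at the head of each arc, and take $a=0$ and $p=0$. Then (LP) is feasible and $X(p)$ is the whole box $l\le x\le c$. Each flow in the infinite run has some value $\varphi<M$. Its deficits are $d_s=\varphi-M$, $d_\tau=M-\varphi$, and zero elsewhere.

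At such a flow, extend the next augmenting path $P$ to a spanning tree. Take $s$ as the lever, and take $s$ together with the tree arcs as the initial basis. Row $s$ of the tableau is $w_s=-\sum_{i\ne s}w_i$. So $v=0$ and $\gamma=0$, and the white index $\tau$ is the only improving index.

The trial vector sends one unit of flow along $P$, and no index blocks because $P$ is augmenting. The residual capacity of $P$ is at most $M-\varphi$, so Step 3 performs exactly the Ford–Fulkerson augmentation. The relaxation algorithm therefore reproduces the infinite run. Q.E.D.
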